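\documentclass[onecolumn,notitlepage,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\Lie}{\mathfrak{L}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\hot}[1]{\mathsf{O}_{#1}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Worst-Case Effective Depth of Quantum Neural Ordinary Differential Equations}
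\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum neural ordinary differential equation (QNODE) drives $K$ generators with a schedule that varies in continuous time, whereas a layered quantum neural network applies them one at a time. We determine how many layers a QNODE is worth. Fix $K\ge2$, let the generators have norm at most one, and let the schedule be measurable with total amplitude at most one on $[0,T]$, where $T\ge1$. In the worst case over schedules and over generators of any dimension, the number of layers, with angles of either sign, that is necessary and sufficient for operator-norm error $\varepsilon\le10^{-4}$ is
\[
T\exp\Big((1+o(1))\sqrt{2\ln K\,\ln(T/\varepsilon)}\Big),\qquad T/\varepsilon\to\infty .
\]
The same formula gives the worst-case metric entropy of the reachable set. The network achieving it does not depend on the generators and uses asymptotically no extra evolution time. For the state-learning loss at fixed $T$, we also prove that the $M$-th eigenvalue of the Hessian with respect to the schedule, at the true schedule, is at most $M^{-(1+o(1))\log_K M}$. A single driven quantum walk on a tree attains this rate.
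\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Neural ordinary differential equations replace the layers of a deep network by a flow in continuous time \cite{E,NODE}. The idea suits quantum hardware, where gates are made from pulses in the first place. Cao, Jin and Liu \cite{CJL} developed it into the framework of quantum neural ODEs (QNODEs), whose propagator solves
\begin{align}\label{eq:qnode}
\frac{d}{dt}U(t)=-i\sum_{k=1}^K f_k(t)H_k\,U(t),\qquad U(0)=\boldsymbol 1 .
\end{align}
The generators $H_k$ are fixed and the schedule $f$ is trained. Switching on one generator at a time gives a layered quantum neural network (QNN),
\begin{align}\label{eq:qnn}
V=e^{-i\theta_LH_{k_L}}\cdots e^{-i\theta_1H_{k_1}},\qquad \theta_j\in\Real .
\end{align}

A schedule has infinitely many degrees of freedom, and pulse-based models have been described as infinitely deep networks that fit within a finite coherence time \cite{Tao}. How much of this depth is visible at finite accuracy? Two questions in \cite{CJL} depend on the answer. The first is whether continuous-time or layered architectures are more efficient for universal approximation. The second is how well conditioned the training landscape can remain as the number $M$ of parameters grows while $K$ and $T$ stay fixed. This is the regime in which the gradient algorithms of \cite{CJL} are most attractive.

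We answer both questions for a fixed number $K\ge2$ of generators of norm at most one, and for measurable schedules with $\sum_k|f_k(t)|\le1$. No bound depends on the Hilbert-space dimension. For $T\ge1$ and $0<\varepsilon\le10^{-4}$, put
\begin{align}\label{eq:Psi}
\ell=\ln(T/\varepsilon),\qquad \Psi=T\exp\sqrt{2\ell\ln K},\qquad \omega=\ell^{1/4}\ln^2\ell=o(\sqrt\ell).
\end{align}

\begin{itemize}
\item {\bf (Depth):} In the worst case, $\Psi e^{\bigO(\omega)}$ layers are necessary and sufficient to reproduce Eq.~\eqref{eq:qnode} to error $\varepsilon$. One unit of continuous time is thus worth more than any power of $\ln(T/\varepsilon)$ layers, and fewer than any positive power of $T/\varepsilon$. This includes long evolutions at constant error.

\item {\bf (Parameters):} The same quantity counts the bits needed to describe a reachable unitary in the worst case. Consequently, no architecture with bounded parameters and Lipschitz constant polynomial in $T/\varepsilon$ can cover the worst-case reachable set with fewer parameters than a layered network, apart from a factor $e^{\bigO(\omega)}$.

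\item {\bf (Conditioning):} At fixed $T$, the $M$-th eigenvalue of the correlation operator that gives the state-learning Hessian in \cite{CJL} is at most $M^{-(1+o(1))\log_KM}$, and this rate is attained.
\end{itemize}

For schedules with no regularity, the standard product formula uses $\bigO(T^2/\varepsilon)$ layers \cite{HDR,Poulin}. Higher-order formulas of Suzuki type \cite{Suzuki,WBHS,CJL2} require derivatives of the schedule, and they reach $Te^{\bigO(\sqrt\ell)}$ layers when derivatives of all orders are suitably bounded. Murota, Dai and Koczor \cite{MDK} recently showed that $T\,\mathrm{poly}(\ell)$ layers suffice for constant schedules. Our results give the $Te^{\bigO(\sqrt\ell)}$ scaling without any regularity, and they show that a polylogarithmic bound is false under bounds on any fixed number of derivatives. Algorithms with ancillas and oracle access to $H(t)$, such as \cite{CGWZ}, are cheaper in queries. There is no conflict, since the schedule is then stored in the oracle.

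The closest lower bound that we know is due to Mackay, Kim, Vu and Kuwahara \cite{MKVK}. In their rapidly driven local systems, a block of size $b$ hides a state of exponentially large circuit depth in a branch of amplitude $e^{-\Theta(b^2)}$. The scale $e^{\Theta(\sqrt{\ln(1/\varepsilon)})}$ therefore already appears in their work. To our knowledge, the constant $\sqrt{2\ln K}$, the joint dependence on $T$ and $\varepsilon$, the matching construction from the same generators, and the sharp spectral rate are new. Earlier counts of effective control parameters \cite{LM,Larocca} are expressed through the bandwidth of the pulse or the dimension of the reachable space.

We use several classical ideas. Correcting a path by Lie brackets, one degree at a time, comes from motion planning \cite{LS} and is related to the Solovay--Kitaev algorithm \cite{DN}. Cancelling errors with rescaled copies of a formula is standard \cite{Suzuki,CW}, and our long-time argument uses a clock in the spirit of Feynman \cite{Feynman}. The main new ingredient is Lemma~\ref{lem:syn}. It realises every Lie polynomial of degree $n$ and size $K^{-n^2/2-o(n^2)}$ in unit time with $K^{n+o(n)}$ layers, and it drives both the upper and the lower bounds.

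Section~\ref{sec:background} fixes the notation. Section~\ref{sec:depth} treats depth and entropy, and Section~\ref{sec:landscape} treats the landscape. Table~\ref{tab} collects the results, and the appendices contain the proofs.

\begin{table}[h!]
\caption{Main results for fixed $K\ge2$, with the notation of Eq.~\eqref{eq:Psi}. All counts are for the worst case.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
{\bf Quantity} & {\bf Value} & {\bf Statement}\\
\hline
Layers, measurable schedules & $\Psi e^{\bigO(\omega)}$ & Theorem~\ref{thm:main}\\
Metric entropy of the reachable set & $\Psi e^{\bigO(\omega)}$ & Theorem~\ref{thm:main}\\
Layers, $s$ bounded derivatives, $s$ fixed, $T=1$ & $e^{\Theta(\sqrt\ell)}$ & Theorem~\ref{thm:upper}, Proposition~\ref{prop:tree}\\
Largest possible $M$-th Hessian eigenvalue, $T$ fixed & $M^{-(1+o(1))\log_KM}$ & Theorem~\ref{thm:hessian}\\
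\hline
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

\subsection{Schedules and networks}

Constants may depend on $K$, and $\bigO(\cdot)$ in an exponent allows either sign. Unless stated otherwise, \emph{generators} are a tuple $H=(H_1,\dots,H_K)$ of Hermitian operators with $\norm{H_k}\le1$. The \emph{action} of an integrable schedule is $\act(f)=\int\sum_k|f_k(t)|\,dt$, and $U_H(f)$ is its final propagator. We write
\[
\F_T=\Big\{f:[0,T]\to\Real^K\text{ measurable}\ :\ \sum_k|f_k(t)|\le1\Big\}.
\]
A \emph{network} is a list of indices and angles as in Eq.~\eqref{eq:qnn}. We regard it as a schedule of action $\sum_j|\theta_j|$. A network of action at most $T$ can be run as an element of $\F_T$.

\subsection{Signatures and Lie polynomials}

Consider series $a=\sum_wa_wX_w$ in noncommuting variables $X_1,\dots,X_K$, where $w$ ranges over words. The norm $\norm a_1=\sum_w|a_w|$ is submultiplicative. Substituting $X_k=-iH_k$ gives an operator $a[H]$ with $\norm{a[H]}\le\norm a_1$. The symbol $\hot m$ denotes a series with no terms of degree below $m$. The dilation $\delta_\lambda$ replaces $X_k$ by $\lambda X_k$, so
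\begin{align}\label{eq:dilation}
\norm{\delta_\lambda a}_1\le|\lambda|^m\norm a_1\qquad\text{if }a=\hot m\text{ and }|\lambda|\le1 .
\end{align}

The \emph{signature} $S(f)$ is the final value of the solution of $\dot S=\sum_kf_kX_k\,S$ with $S(0)=1$. It satisfies
\[
S(f)[H]=U_H(f),\qquad S(\lambda f)=\delta_\lambda S(f),\qquad \norm{S(f)^{\pm1}}_1\le e^{\act(f)} .
\]
Products and inverses of signatures are signatures. We use the same letter for a network and its signature $g=\prod_je^{\theta_jX_{k_j}}$. Reversing all words and negating all letters preserves the norm and maps $g$ to $g^{-1}$. Hence $\norm{g^{-1}-1}_1=\norm{g-1}_1$, also for complex angles.

Let $\Lie_m$ be the space of real homogeneous Lie polynomials of degree $m$. We use three classical facts \cite{Chen,Reutenauer}.
\begin{enumerate}
\item[(F1)] (Chen.) If a signature equals $1+\hot m$, then its part of degree $m$ lies in $\Lie_m$.
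\item[(F2)] (Dynkin--Specht--Wever.) Every $Y\in\Lie_m$ satisfies $Y=\frac1m\sum_wY_w\ad_{X_{w_1}}\cdots\ad_{X_{w_{m-1}}}X_{w_m}$.
\item[(F3)] (Witt's formula.) The dimension $d_m$ of $\Lie_m$ is at least $K^m/(2m)$ for $m\ge4$.
\end{enumerate}
We also use the volume bound: a ball of radius $r$ in a real normed space of dimension $d$ contains $2^d$ points at mutual distance at least $r/2$.

\begin{example}[Quantum walk on a tree]\label{ex:tree}
Take an orthonormal basis $\ket w$ indexed by words. Set $a_k^\dagger\ket w=\ket{kw}$ and $H_k=(a_k+a_k^\dagger)/2$. The tree of depth $n$ is the compression of this model to words of length at most $n$. Let $\Pi_n$ project onto words of length $n$. For $Y\in\Lie_n$, on either tree, $\Pi_nY[H]\ket\emptyset=(-i/2)^n\sum_wY_w\ket w$. Therefore
\begin{align}\label{eq:tree}
\norm{\Pi_nY[H]\ket\emptyset}\ge\kappa^n\norm Y_1,\qquad\kappa=\frac1{2\sqrt K}.
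\end{align}
\end{example}

\section{The effective depth of a QNODE}\label{sec:depth}

\subsection{General concepts and the main theorem}

\begin{definition}
The \emph{effective depth} $L(T,\varepsilon)$ is the least $L$ with the following property. For all finite-dimensional generators $H$ and all $f\in\F_T$, some network $g$ with at most $L$ layers satisfies $\norm{U_H(f)-U_H(g)}\le\varepsilon$.

The \emph{capacity} $B(T,\varepsilon)$ is the supremum, over such $H$, of $\log_2$ of the least number of operator-norm balls of radius $\varepsilon$ that cover $\{U_H(f):f\in\F_T\}$.
\end{definition}

\begin{theorem}[Effective depth and capacity]\label{thm:main}
Fix $K\ge2$. Uniformly in $T\ge1$ and $0<\varepsilon\le10^{-4}$, both $L(T,\varepsilon)$ and $B(T,\varepsilon)$ have the form
\[
T\exp\Big(\sqrt{2\ell\ln K}+\bigO\big(\ell^{1/4}\ln^2\ell\big)\Big),\qquad\ell=\ln(T/\varepsilon).
\]
\end{theorem}
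\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} below.
\end{proof}

Both halves rest on the following lemma. Complex values of $Y$ are allowed only so that we can later apply Cauchy's estimate.

\begin{lemma}[Synthesis of Lie polynomials]\label{lem:syn}
There is a constant $C=C(K)>0$ such that the following holds with $E_n=\exp\big(C\sqrt n\ln(n+1)\big)$. Let $n\ge1$, $0<\eta\le1$ and
\[
0<r\le r_n(\eta):=(\eta/E_n)^nK^{-n^2/2}.
\]
There is a family of networks $G(Y)$, $Y\in\Lie_n$, with a fixed sequence of at most $E_nK^n$ indices, with angles that are real affine functions of $Y$, and with signature $G(0)=1$. For every $Y\in\Lie_n\otimes\mathbb C$ with $\norm Y_1\le r$,
\[
\act(G(Y))\le\eta,\qquad G(Y)=1+Y+\hot{2n},\qquad\norm{G(Y)-1-Y}_1\le\eta^nr .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:syn}.
\end{proof}

\subsection{From continuous time to layers}

\begin{theorem}[Discretisation without regularity]\label{thm:upper}
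Let $T\ge1$ and $0<\varepsilon\le10^{-4}$. For every integrable schedule $f$ with $\act(f)\le T$ there is a network $g$ with at most $\Psi e^{\bigO(\omega)}$ layers such that
\[
\norm{U_H(f)-U_H(g)}\le\varepsilon
\]
for all generators $H$ simultaneously, on any Hilbert space. Its action is at most $\min\{2,\,1+\bigO(\ell^{-1/2})\}\,\act(f)$. Moreover, $B(T,\varepsilon)\le\Psi e^{\bigO(\omega)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The scheme uses a different order on each time scale. Suppose that a formula is exact through degree $j$. Applying it to $K$ subintervals multiplies its length by $K$ and its error by about $K^{-j}$. We can then make it exact through degree $j+1$ by adding about $K^{j+1}$ layers. After $n$ rounds the length is about $K^n$ and the error is about $K^{-(1+2+\dots+n)}$. This is the origin of the constant in Theorem~\ref{thm:main}.

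Since $g$ does not depend on $H$, the same angles serve every input $z$ when data enter through the generators $H_k(z)$. Together with the bound on the action, this also covers extensive generators, such as those of a globally driven Ising chain.

\begin{corollary}[Lattice systems]\label{cor:lattice}
Consider $N$ qubits at sites of $\mathbb Z^D$, with $D$ fixed. Let each $H_k$ be a sum of Hermitian terms of norm at most one and bounded diameter, with a bounded number of terms on each qubit. Let $T\ge1$, $0<\varepsilon\le10^{-4}$ and $f\in\F_T$. Then $U_H(f)$ is approximated to error $\varepsilon$, up to a global phase, by a network with at most
\[
T\exp\Big((1+o(1))\sqrt{2\ln K\,\ln(NT/\varepsilon)}\Big)
\]
layers, as $NT/\varepsilon\to\infty$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

\subsection{Limits on all architectures}

\begin{theorem}[Matching lower bound]\label{thm:lower}
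There is a constant $C=C(K)$ with the following property. For every $T\ge1$ and $0<\varepsilon\le10^{-4}$ there are finite-dimensional generators $H$ whose reachable set $\mathcal R=\{U_H(f):f\in\F_T\}$ satisfies:
\begin{enumerate}
\item[(i)] $\mathcal R$ contains at least $\exp(\Psi e^{-C\omega})$ unitaries at mutual distance greater than $4\varepsilon$.
\item[(ii)] Some element of $\mathcal R$ needs at least $\Psi e^{-C\omega}$ layers for error $\varepsilon$, even if the angles are unbounded and depend on $H$.
\item[(iii)] Let a map from $[-1,1]^M$ to operators be $\Lambda$-Lipschitz with respect to the maximum norm. If its image comes within $\varepsilon$ of every element of $\mathcal R$, then $M\ge\Psi e^{-C\omega}/\ln(2+\Lambda/\varepsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (iii) applies to Fourier series, splines and classical neural networks used as schedules. Conversely, by inserting zero angles, the networks of Theorem~\ref{thm:upper} all fit into one cyclic architecture that is $K$ times longer. That architecture has $\ln\Lambda=\bigO(\ell)$. It therefore attains the worst-case optimal parameter count up to the factor $e^{\bigO(\omega)}$.

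The generators in Theorem~\ref{thm:lower} have large dimension. At $T=1$ the same law already holds for preparing one state on $\bigO(\sqrt\ell)$ qubits, and the square-root scale persists for smooth schedules.

\begin{proposition}[State preparation]\label{prop:tree}
Let $T=1$ and $\varepsilon\to0$. On a tree of depth $\bigO(\sqrt\ell)$ from Example~\ref{ex:tree}, there is $f\in\F_1$ such that every network preparing $U_H(f)\ket\emptyset$ from $\ket\emptyset$ to error $\varepsilon$, even up to a phase, has at least
\[
\exp\Big((1-o(1))\sqrt{2\ell\ln K}\Big)
\]
layers. For each fixed integer $s\ge1$, we may also require $f$ to be smooth with its first $s$ derivatives bounded by one. The bound then holds with $\ell$ replaced by $\ell/(2s+3)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

\section{On the conditioning of the local landscape}\label{sec:landscape}

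Fix a unit vector $\psi$ and a true schedule $f^\star\in\F_T$ with propagator $U(t)$. The state-learning loss is
\[
\loss(f)=1-|\langle U_H(f^\star)\psi,\,U_H(f)\psi\rangle|^2 .
\]
Write $\tilde O(t)=U(t)^\dagger OU(t)$. On the real Hilbert space $L^2([0,T];\Real^K)$, define the correlation operator $\mathcal G$ by
\begin{align}\label{eq:G}
\langle\phi,\mathcal G\phi\rangle=\norm{J\phi}^2,\qquad J\phi=\big(\boldsymbol1-\ket\psi\bra\psi\big)\int_0^T\sum_k\phi_k(t)\tilde H_k(t)\psi\,dt .
\end{align}
It is shown in \cite{CJL} that the Hessian of $\loss$ at $f^\star$ is $2\mathcal G$. The Hessians of several architectures are bounded there from below by multiples of the bottom $\mu_{\mathcal G}$ of the spectrum of $\mathcal G$. However, $\mathcal G$ has a bounded integral kernel and is compact, so $\mu_{\mathcal G}=0$. The informative quantities are its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

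\begin{theorem}[Sharp decay of the Hessian spectrum]\label{thm:hessian}
Fix $K\ge2$ and $T\ge1$.
\begin{enumerate}
\item[(i)] For all generators, all $\psi$, all $f^\star\in\F_T$ and all $n\ge1$,
\[
\lambda_M\le KT\,4^nK^{-n(n-1)}\qquad\text{whenever }M>n\lceil T\rceil K^n .
\]
In particular, $\lambda_M\le M^{-(1+o(1))\log_KM}$ uniformly as $M\to\infty$.
\item[(ii)] For the infinite tree of Example~\ref{ex:tree} with $\psi=\ket\emptyset$, there is a single schedule $f^\star\in\F_T$ for which $\lambda_M=M^{-(1+o(1))\log_KM}$ as $M\to\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:PL}
Let $\theta\mapsto f(\theta)$ be a $C^2$ map from $\Real^M$ to $L^2([0,T];\Real^K)$, with $f(\theta^\star)=f^\star\in\F_T$ and $|\partial f_k/\partial\theta_m|\le\alpha$ at $\theta^\star$. The least eigenvalue of the Hessian of $\theta\mapsto\loss(f(\theta))$ at $\theta^\star$ is at most
\[
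2\alpha^2KTM\lambda_M\le\alpha^2M^{-(1+o(1))\log_KM}\qquad(K,T\text{ fixed}).
\]
If $\theta^\star$ is an isolated zero of the loss, the same bound applies to every $\mu>0$ for which the Polyak--{\L}ojasiewicz inequality $\norm{\nabla_\theta\loss}^2\ge2\mu\loss$ holds near $\theta^\star$.
\end{corollary}
\begin{proof}[Proof of Theorem~\ref{thm:hessian} and Corollary~\ref{cor:PL}]
See Appendix~\ref{app:landscape}.
\end{proof}

We make two remarks.
\begin{itemize}
\item {\it Training guarantees:} The training bounds of \cite{CJL} are polynomial in $M$ and $1/\mu$. When $K$, $T$ and $\alpha$ are fixed and the minimiser is isolated, $1/\mu$ is itself superpolynomial in $M$, whatever the architecture. This does not show that lowering the loss is hard, because flat directions contribute little to it.
\item {\it Dependence on the drive:} If $f^\star$ is constant, Taylor expansion of $\tilde H_k(t)$ gives $\lambda_{Kp+1}\le KT(2T)^{2p}/(p!)^2$. The schedule in Theorem~\ref{thm:hessian}(ii) thus makes far more directions visible in the final state than any constant drive.
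\end{itemize}

\section{Summary and Outlook}

For a fixed number of bounded generators, one balance governs the depth, the capacity and the conditioning of a QNODE. In unit time, about $K^n$ independent directions can be resolved at amplitude $K^{-n^2/2}$, and no more. Continuous time therefore packs superpolylogarithmically many layers into each unit of evolution. Measured by the worst-case number of parameters, however, layered networks are optimal up to the lower-order factor in Theorem~\ref{thm:main}.

These are asymptotic worst-case statements, and the constants in our construction are large. The construction needs angles of both signs, so it does not apply to a drift that cannot be reversed. We have not determined the second-order term in the exponent, or the sharp constant for schedules with $s$ bounded derivatives. The unbounded generators of quantum neural PDEs also remain to be treated.

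\appendix

\section{Proof of Lemma~\ref{lem:syn}}\label{app:syn}

\subsection{Removing higher degrees}

\begin{lemma}\label{lem:purify}
For each $m\ge2$ there are $x_1,y_1,\dots,x_{2m},y_{2m}\in[-1,1]$ with the following property. If $g=1+Y+\hot{m+1}$ with $Y$ homogeneous of degree $m$, then
\[
\mathcal P_m(g):=\prod_{i=1}^{2m}\delta_{x_i}(g)\,\delta_{y_i}(g)^{-1}=1+16^{-m}Y+\hot{2m}.
\]
\end{lemma}

\begin{proof}
Put $N=2m$ and $\tau=4^{-N}=16^{-m}$. Let $Q$ be the monic Chebyshev polynomial of degree $N$, with roots $y_i$. Let $P$ be the polynomial part of the expansion of $Q(z)\exp(-\tau z^{-m}/m)$ at infinity. It is real and monic of degree $N$.

The absolute values of the coefficients of $Q$ sum to at most $2^N$. Hence on $[-1,1]$,
\[
|P-Q|\le2^N(e^\tau-1)<2^{1-N}.
\]
The polynomial $Q$ takes the values $\pm2^{1-N}$ alternately at $N+1$ points of $[-1,1]$. So $P$ has $N$ roots $x_i$ in this interval. Taking logarithms in $P/Q=\exp(-\tau z^{-m}/m)+\bigO(z^{-N-1})$ shows that, for $1\le s\le N$, the sum $\sum_i(x_i^s-y_i^s)$ equals $\tau$ if $s=m$ and zero otherwise.

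Let $g_s$ be the part of $g$ of degree $s$. Products of two nonconstant terms have degree at least $2m$. Thus
\[
\mathcal P_m(g)=1+\sum_{s=m}^{2m-1}\sum_i(x_i^s-y_i^s)\,g_s+\hot{2m}=1+\tau Y+\hot{2m}.\qedhere
\]
\end{proof}

\subsection{The recursion}

An $(L,\sigma,\beta)$-\emph{synthesis in degree} $m$ is a family of networks $G(Y)$, $Y\in\Lie_m$, with a fixed sequence of at most $L$ indices, real affine angles and $G(0)=1$, such that
\[
\act(G(Y))\le1,\qquad G(Y)=1+Y+\hot{2m},\qquad\norm{G(Y)-1}_1\le\beta\le1
\]
for all complex $Y$ with $\norm Y_1\le\sigma$. Necessarily $\sigma\le\beta$.

\medskip\noindent{\bf Step 1: degrees one and two.}
For $Y=\sum_ky_kX_k$, the product $\prod_ke^{y_kX_k}$ is a $(K,1/2,1)$-synthesis. For $Y=\sum_{j<k}y_{jk}[X_j,X_k]$, put
\[
G'(Y)=\prod_{j<k}e^{y_{jk}X_j}e^{X_k}e^{-y_{jk}X_j}e^{-X_k}=1+Y+\hot3 .
\]
For a small enough constant $a>0$, the network $\delta_a\mathcal P_2\big(G'(16^2a^{-2}Y)\big)$ has action at most $1/2$ whenever $\norm Y_1\le(a/16)^2$. It is a synthesis in degree two with $\beta=1$ and with constant $L$ and $\sigma$.

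\medskip\noindent{\bf Step 2: raising the degree by $b$.}
Let $G$ be an $(L,\sigma,\beta)$-synthesis in degree $m\ge2$. Let $1\le b\le m-1$ and $m'=m+b$. We construct a synthesis in degree $m'$ with parameters
\begin{align}\label{eq:step}
\big(L/a,\ (a/32)^{m'}\sigma,\ a^{m-1}\beta\big),\qquad a=\frac1{32\,m'^2K^b}.
\end{align}

For a word $u$ of length $b$, write $\ad_u=\ad_{X_{u_1}}\cdots\ad_{X_{u_b}}$. By (F2), every $Y$ of degree $m'$ can be written as
\[
Y=\sum_{|u|=b}\ad_uY_u,\qquad\sum_u\norm{Y_u}_1\le2^m\norm Y_1,
\]
where the Lie polynomials $Y_u$ have degree $m$ and depend linearly on $Y$.

For a word $v$ of length at most $b$, put $g_v=e^{X_{v_1}}e^{X_{v_2}}\cdots$, and write $\Ad(g)Z=gZg^{-1}$. There are at most $2K^b$ such words. Expanding the product gives
\[
\prod_{i=1}^b\big(\Ad(e^{X_{u_i}})-1\big)=\sum_{|v|\le b}c_{uv}\Ad(g_v),\qquad\sum_v|c_{uv}|\le2^b .
\]
The left side maps $Y_u$ to $\ad_uY_u+\hot{m'+1}$. Hence $Z_v=\sum_uc_{uv}Y_u$ satisfies
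\[
\sum_v\Ad(g_v)Z_v=Y+\hot{m'+1},\qquad\norm{Z_v}_1\le2^{m'}\norm Y_1 .
\]
Collecting terms with the same $v$ is essential: it leaves at most $2K^b$ recursive calls instead of $(2K)^b$. If $\norm Y_1\le2^{-m'}\sigma$, then, because $2m\ge m'+1$,
\[
G'(Y):=\prod_vg_vG(Z_v)g_v^{-1}=1+\sum_v\Ad(g_v)Z_v+\hot{2m}=1+Y+\hot{m'+1}.
\]
Now define
\[
G_{\rm new}(Y)=\delta_a\mathcal P_{m'}\Big(G'\big((16/a)^{m'}Y\big)\Big).
\]
Its angles are real affine functions of $Y$, and $G_{\rm new}(0)=1$. For $\norm Y_1\le(a/32)^{m'}\sigma$, Lemma~\ref{lem:purify} gives $G_{\rm new}(Y)=1+Y+\hot{2m'}$.

This network is a product of $I\le8m'K^b$ factors $\delta_x(g_vG(Z)^{\pm1}g_v^{-1})$, with $|x|\le a$ and $\norm Z_1\le\sigma$. Since $2b+1\le m'$, its action is at most $Ia(2b+1)\le1$, and it has at most $I(L+2b)\le L/a$ layers. By Eq.~\eqref{eq:dilation}, each factor differs from $1$ by at most $e^{2ab}a^m\beta\le2a^m\beta$. These differences sum to at most $a^{m-1}\beta/2$. Therefore
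\[
\norm{G_{\rm new}(Y)-1}_1\le\exp(a^{m-1}\beta/2)-1\le a^{m-1}\beta,
\]
which proves Eq.~\eqref{eq:step}.

\medskip\noindent{\bf Step 3: iteration.}
For a target degree $n\ge3$, start from $m_0=2$ and set
\[
b_i=\min\{\lfloor\sqrt n\rfloor,\ m_i-1,\ n-m_i\},\qquad m_{i+1}=m_i+b_i .
\]
This reaches $n$ in $\bigO(\sqrt n)$ steps. We have $\sum_ib_i=n-2$, $\sum_ib_i^2\le n^{3/2}$ and $\sum_ib_i(m_i+m_{i+1})=n^2-4$. Hence both $\sum_ib_im_{i+1}$ and $\sum_ib_i(m_i-1)$ equal $n^2/2+\bigO(n^{3/2})$. In step $i$ we have $\ln(1/a)=b_i\ln K+\bigO(\ln n)$. The resulting synthesis in degree $n$ therefore satisfies
\[
\ln L=n\ln K+\bigO(\sqrt n\ln n),\qquad\ln\sigma,\ \ln\beta=-\tfrac12n^2\ln K+\bigO(n^{3/2}\ln n).
\]
For $C$ large enough, $L\le E_nK^n$ and $\sigma^2/\beta\ge E_n^{-n}K^{-n^2/2}$ hold for all $n\ge1$.

\medskip\noindent{\bf Step 4: rescaling.}
Given $r\le r_n(\eta)\le\eta^n\sigma^2/\beta$, put $\lambda=(r/\sigma)^{1/n}\le\eta$ and use the network $\delta_\lambda G(\lambda^{-n}Y)$. For $\norm Y_1\le r$, its action is at most $\lambda\le\eta$. It equals $1+Y+\hot{2n}$, and the remainder has norm at most $\lambda^{2n}\beta=r^2\beta/\sigma^2\le\eta^nr$. \qed

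\section{Remaining proofs for Section~\ref{sec:depth}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $n\ge2$, and put $\eta=n^{-2}$ and $Q=\lceil600KE_n^2/\eta^2\rceil$. Let $q_j=KQ$ if $j\in\{1,2,4,8,\dots\}$ and $q_j=K$ otherwise. Define
\[
\xi_1=8,\quad\xi_{j+1}=75\,q_j^{-j}\xi_j,\qquad\quad L_1=K,\quad L_{j+1}=q_jL_j+E_nK^{j+1}.
\]
The powers of two not exceeding $j$ sum to at least $j$. Hence for $1\le j<n$, using $2j\ge j+1$,
\begin{align}\label{eq:xi}
\xi_{j+1}\le\Big(\frac{600}Q\Big)^jK^{-j(j+1)/2}\le\Big(\frac\eta{E_n\sqrt K}\Big)^{j+1}K^{-j(j+1)/2}\le r_{j+1}(\eta)\le K^{-(j+1)^2/2}.
\end{align}
Also $L_n\le nE_nK^nQ^{1+\log_2n}=K^ne^{\bigO(\sqrt n\ln^2n)}$.

\medskip\noindent\emph{Claim.} For $1\le j\le n$ and every schedule $f$ with $\act(f)\le1$, there is a network $g$ with at most $L_j$ layers and action at most $1+(j-1)\eta$ such that
\[
g=S(f)(1+\Delta),\qquad\Delta=\hot{j+1},\qquad\norm\Delta_1\le\xi_j .
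\]

For $j=1$, take $g=\prod_k\exp\big(X_k\int f_k\big)$. Then $\Delta=\hot2$ and $\norm\Delta_1\le e^2\le8$.

Assume the claim for some $j<n$, and write $q=q_j$. Cut $f$ into consecutive pieces $f^{(1)},\dots,f^{(q)}$, each of action at most $1/q$. Apply the claim to $qf^{(i)}$ and dilate by $1/q$. By Eq.~\eqref{eq:dilation}, this gives networks
\[
g_i=S(f^{(i)})(1+\Delta_i),\qquad\Delta_i=\hot{j+1},\qquad\norm{\Delta_i}_1\le q^{-j-1}\xi_j,
\]
whose actions sum to at most $1+(j-1)\eta$. Let $P_i=S(f^{(i-1)})\cdots S(f^{(1)})$, so that $\norm{P_i^{\pm1}}_1\le e$. Then
\[
g':=g_q\cdots g_1=S(f)\,(1+P_q^{-1}\Delta_qP_q)\cdots(1+P_1^{-1}\Delta_1P_1)=:S(f)(1+\Delta').
\]
The norms of the terms $P_i^{-1}\Delta_iP_i$ sum to at most $e^2q^{-j}\xi_j\le\xi_{j+1}/10$. Thus $\Delta'=\hot{j+1}$ and $\norm{\Delta'}_1\le r:=\xi_{j+1}/5$.

The series $1+\Delta'=S(f)^{-1}g'$ is a signature. By (F1), its part $Y$ of degree $j+1$ lies in $\Lie_{j+1}$, and $\norm Y_1\le r$. By Eq.~\eqref{eq:xi}, Lemma~\ref{lem:syn} applies in degree $j+1$ with these $r$ and $\eta$. Set $g=g'\,G(-Y)$. Its error $\Delta=(1+\Delta')G(-Y)-1$ is $\hot{j+2}$, and
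\[
\norm\Delta_1\le(1+r)(1+2r)-1\le5r=\xi_{j+1}.
\]
The correction adds at most $E_nK^{j+1}$ layers and action at most $\eta$. This proves the claim.

\medskip
Now let $0<\act(f)\le T$, the case of zero action being trivial. Take
\[
n=1+\Big\lceil\sqrt{2\ln(2T/\varepsilon)/\ln K}\,\Big\rceil .
\]
Cut $f$ into $\lceil T\rceil$ pieces of equal action $s\le1$. Apply the claim with $j=n$ to each piece divided by $s$, and dilate the result by $s$. For any generators, each piece is reproduced with operator-norm error at most $\xi_n\le K^{-n^2/2}$. Errors in products of unitaries add, so the total error is at most $2TK^{-n^2/2}\le\varepsilon$. The network has at most $\lceil T\rceil L_n\le\Psi e^{\bigO(\omega)}$ layers and action at most $(1+1/n)\act(f)$.

For the capacity, run this construction with error $\varepsilon/2$ and let $L$ be the resulting bound on the layers. All angles lie in $[-2T,2T]$. Rounding them towards zero to multiples of $\varepsilon/(2L)$ adds error at most $\varepsilon/2$. At most $[K(8TL/\varepsilon+1)]^L$ networks remain. Since $\ln L=\bigO(\ell)$, we obtain $B(T,\varepsilon)=\bigO(\ell L)$. \qed

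\subsection{Proof of Corollary~\ref{cor:lattice}}\label{app:lattice}

We use the Lieb--Robinson bound for time-dependent interactions in the following form \cite{NSY}. Let $P$ be a single-site Pauli operator, and let $H^\circ$ keep only the terms supported within distance $R$ of that site. For every schedule of action at most two,
\[
\norm{U_H^\dagger PU_H-U_{H^\circ}^\dagger PU_{H^\circ}}\le Ce^{-cR},
\]
with constants depending only on the locality parameters and $K$. The bound extends from continuous to integrable schedules by approximation in $L^1$.

Put $\varepsilon'=\varepsilon/(16NT)$ and choose $R=\bigO(\ln(1/\varepsilon'))$ so that $Ce^{-cR}\le\varepsilon'$. All truncated generators have norm at most some $\Lambda=\bigO(R^D)$, with $\Lambda\ge1$. Cut $f$ into $\lceil T\rceil$ pieces of action at most one. For each piece $f'$, apply Theorem~\ref{thm:upper} to $\Lambda f'$ with error $\varepsilon'$, and divide the angles by $\Lambda$. The resulting network $g$ has action at most two. It reproduces $f'$ to error $\varepsilon'$ for every truncation $H^\circ$ at once.

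Let $U=U_H(f')$ and $V=U_H(g)$. For each single-site Pauli operator $P$, we obtain
\[
\norm{P\,UV^\dagger P-UV^\dagger}=\norm{U^\dagger PU-V^\dagger PV}\le4\varepsilon' .
\]
Averaging over Pauli conjugations at one site is a contraction, and it moves $UV^\dagger$ by at most $4\varepsilon'$. Averaging over all sites produces a scalar. Hence $UV^\dagger$ is within $4N\varepsilon'$ of a scalar, and within $8N\varepsilon'$ of a phase. The errors of all pieces sum to at most $\varepsilon$. The layer count follows because $\ln\Lambda=\bigO(\ln\ln(NT/\varepsilon))$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For $Z\in\Lie_n$, let $\norm Z_*=\sup_H\norm{Z[H]}$, where the supremum runs over finite-dimensional generators. By Eq.~\eqref{eq:tree}, this is a norm, and
\begin{align}\label{eq:norms}
\kappa^n\norm Z_1\le\norm Z_*\le\norm Z_1 .
\end{align}
We first show that small signals placed at different times can be made to add coherently.

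\begin{lemma}[Clock]\label{lem:clock}
Let $q=100n^2$ and $W=e^{2\pi qX_2}e^{2\pi qX_1}$. For all $Z_1,\dots,Z_R\in\Lie_n$ there are finite-dimensional generators $H$ such that
\[
\Big\lVert\sum_{j=1}^R\big(W^{-(j-1)}Z_jW^{j-1}\big)[H]\Big\rVert\ge\frac25\sum_{j=1}^R\norm{Z_j}_* .
\]
\end{lemma}

\begin{proof}
Let $H$ and $D$ be tuples of Hermitian contractions. By homogeneity, the polynomial $s\mapsto Z[H+sD]$, of degree at most $n$, has norm at most $e\norm Z_*$ for $|s|\le1/n$. Bernstein's inequality, applied to its matrix elements, bounds its derivative at zero by $en^2\norm Z_*$. By convexity, for all generators $H,H'$ on the same space,
\begin{align}\label{eq:lip}
\norm{Z[H]-Z[H']}\le en^2\norm Z_*\max_k\norm{H_k-H_k'} .
\end{align}

Each operator $iZ_j[H]$ is Hermitian. After padding with zero blocks and changing bases, we can choose generators $H^{(j)}$ on one space and one unit vector $v$ such that the real numbers $z_j=\bra viZ_j[H^{(j)}]\ket v$ satisfy $|z_j|\ge0.9\norm{Z_j}_*$. Keep the indices of the sign with the larger total, and reset $H^{(j)}=0$, hence $z_j=0$, for the others. Then
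\[
\Big|\sum_jz_j\Big|\ge0.45\sum_j\norm{Z_j}_* .
\]
Move each eigenvalue of $H_k^{(j)}$ by at most $1/q$ to a multiple of $1/q$ in $[-1+1/q,1-1/q]$. Call the result $P_k^{(j)}$.

Introduce a clock with sites $1,\dots,2R$, counted modulo $2R$. Let $H_k^0$ be block diagonal in the clock, as follows:
\begin{itemize}
\item for $k\ne2$, it acts as $P_k^{(j)}$ on sites $2j-1$ and $2j$;
\item for $k=2$, it acts as $P_2^{(j)}$ on sites $2j-2$ and $2j-1$.
\end{itemize}
Let $C_1$ project onto the span of the clock vectors $\ket{2j-1}-\ket{2j}$, and let $C_2$ project onto the span of the vectors $\ket{2j-2}-\ket{2j-1}$. Put $C_k=0$ for $k>2$, and define $H_k=H_k^0+C_k/(2q)$. These operators have norm at most one.

The operators $H_k^0$ and $C_k$ commute, and $qH_k^0$ has integer spectrum. Hence $e^{-2\pi iqH_k}=\boldsymbol1-2C_k$, which for $k=1,2$ swaps the two sites in each of the corresponding pairs. It follows that $W[H]^{j-1}$ maps $\ket1\ket v$ to $\ket{2j-1}\ket v$. By Eq.~\eqref{eq:lip}, the expectation of $iZ_j[H]$ in the latter state differs from $z_j$ by at most
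\[
en^2\Big(\frac1{2q}+\frac1q\Big)\norm{Z_j}_*\le0.05\norm{Z_j}_* .
\]
Taking the expectation of the whole sum in $\ket1\ket v$ proves the lemma.
\end{proof}

We may assume that $\ell$ exceeds a constant depending on $K$. Otherwise $\Psi$ is bounded, and the scalar generators $H_k=1$, which reach both $e^{i}$ and $e^{-i}$, suffice once $C$ is large.

\medskip\noindent{\bf Step 1: the schedules.}
For a large constant $C'$, set
\[
n=\Big\lfloor\sqrt{2\ell/\ln K}-C'\ell^{1/4}\ln\ell\Big\rfloor,\qquad R=\max\Big\{1,\Big\lfloor\frac T{1300n^2}\Big\rfloor\Big\},\qquad h=100\varepsilon,\qquad r=\frac{\kappa^{-n}h}R .
\]
Since $R\ge T/(2600n^2)$, we have $\ln r\le-\ell+\bigO(n)$. On the other hand, $\ln r_n(1/n)=-\frac12n^2\ln K-\bigO(n^{3/2}\ln n)$. Thus $r\le r_n(1/n)$ if $C'$ is large. Let $G$ be given by Lemma~\ref{lem:syn} with this $r$ and $\eta=1/n$.

Choose a set $\Sigma$ of $2^{d_n}$ points in the $\norm\cdot_*$-ball of radius $h/R$ in $\Lie_n$, at mutual distance at least $h/(2R)$. By Eq.~\eqref{eq:norms}, they satisfy $\norm Y_1\le r$. At most $2^R|\Sigma|^{R/2}$ elements of $\Sigma^R$ lie at Hamming distance less than $R/2$ from a given one. A greedy choice therefore gives a code $\mathcal C\subset\Sigma^R$ with
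\[
|\mathcal C|\ge2^{R(d_n/2-1)},\qquad\sum_j\norm{Y_j-Y_j'}_*\ge\frac h4\quad\text{for distinct }\boldsymbol Y,\boldsymbol Y'\in\mathcal C .
\]
By (F3), $\ln|\mathcal C|\ge cTK^n/n^3\ge\Psi e^{-\bigO(\omega)}$.

To each codeword associate the network
\[
f_{\boldsymbol Y}=G(Y_R)\,W\,G(Y_{R-1})\,W\cdots W\,G(Y_1).
\]
Its action is at most $R/n+400\pi n^2(R-1)\le T$, so it can be run in $\F_T$.

\medskip\noindent{\bf Step 2: separation.}
We have
\[
W^{-(R-1)}f_{\boldsymbol Y}=\prod_{j=R}^1W^{-(j-1)}G(Y_j)W^{j-1}.
\]
Moreover $\norm{G(Y_j)-1-Y_j}_1\le\gamma h/R$, where $\gamma=(\kappa n)^{-n}\le0.01$. For any generators, $W[H]$ is unitary, so the evaluated factors differ from the identity by a total of at most $(1+\gamma)h$. Using $e^x-1-x\le x^2$ on $[0,1]$ and $h\le0.01$, we get
\[
\Big\lVert\Big(W^{-(R-1)}f_{\boldsymbol Y}-1-\sum_jW^{-(j-1)}Y_jW^{j-1}\Big)[H]\Big\rVert\le(1+\gamma)^2h^2+\gamma h\le\frac h{40}.
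\]
For distinct codewords, apply Lemma~\ref{lem:clock} to $Z_j=Y_j-Y_j'$. It gives generators with
\[
\norm{U_H(f_{\boldsymbol Y})-U_H(f_{\boldsymbol Y'})}\ge\frac25\cdot\frac h4-\frac h{20}=5\varepsilon .
\]
Take the direct sum of these generators over all pairs of codewords. Then round all eigenvalues towards zero to multiples of $1/Q$, where $Q=\lceil10T/\varepsilon\rceil$. By Duhamel's formula, each reachable unitary moves by at most $T/Q\le\varepsilon/10$. The mutual distances remain greater than $4\varepsilon$, which proves (i).

\medskip\noindent{\bf Step 3: counting.}
Suppose that $L$ layers suffice for every codeword. For the rounded generators, each layer has period $2\pi Q$ in its angle. Reduce the angles modulo this period and round them down to multiples of $\varepsilon/L$. Every target is now within $2\varepsilon$ of a rounded network, and distinct targets need distinct networks. Hence
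\[
|\mathcal C|\le\big[K(2\pi QL/\varepsilon+1)\big]^L .
\]
Either $L\ge\Psi$, or $\ln L=\bigO(\ell)$ and so $L\ge c\ln|\mathcal C|/\ell$. This proves (ii).

For (iii), the cube $[-1,1]^M$ has an $(\varepsilon/\Lambda)$-net with at most $(2+\Lambda/\varepsilon)^M$ points. Its image comes within $2\varepsilon$ of every target, so $|\mathcal C|\le(2+\Lambda/\varepsilon)^M$. \qed

\subsection{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

Work on the tree of depth $n$, with $n$ large. Apply Lemma~\ref{lem:syn} with some $\eta\le1/n$ and $r=r_n(\eta)$. Choose $2^{d_n}$ points $Y\in\Lie_n$ with $\norm Y_1\le r$ at mutual distance at least $r/2$. By Eq.~\eqref{eq:tree}, the states $G(Y)[H]\ket\emptyset$ are at mutual distance at least
\[
(\kappa^n/2-2\eta^n)\,r\ge\kappa^nr/4 .
\]

Each $2H_k$ is a direct sum of adjacency matrices of paths with at most $n+1$ vertices. It therefore has at most $(n+1)^2$ distinct eigenvalues. Consequently the set $\{e^{-i\theta H_k}:\theta\in\Real\}$ has an $\varepsilon/(2L)$-net of unitaries with at most $(CL/\varepsilon)^{(n+1)^2}$ elements. Suppose that $\kappa^nr/4>4\varepsilon$ and that $L$ layers suffice for all these states. Discretising the global phase as well, and counting as in Step~3 above, we find
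\[
2^{d_n}\le\frac C\varepsilon\Big[K(CL/\varepsilon)^{(n+1)^2}\Big]^L .
\]
The condition $\kappa^nr/4>4\varepsilon$ forces $n=\bigO(\sqrt\ell)$, so $L\ge K^n/\mathrm{poly}(\ell)$.

With $\eta=1/n$, the networks $G(Y)$ run in $\F_1$, and the condition holds for some $n=(1-o(1))\sqrt{2\ell/\ln K}$. This proves the first statement.

For the second, put $L_*=\lceil E_nK^n\rceil$ and fix a smooth function $\chi$ supported in $(0,1)$ with integral one. Run the $j$-th layer of $G(Y)$ with the pulse $\theta_jL_*\chi(L_*t-j+1)$. These pulses have disjoint supports in $[0,1]$ and give the same propagator. Their derivatives of orders $0,\dots,s$ are at most $C_s\eta L_*^{s+1}$, for a constant $C_s\ge1$. Take $\eta=1/(C_sL_*^{s+1})$. Then $\ln r=-(s+3/2+o(1))\,n^2\ln K$, and we may take $n=(1-o(1))\sqrt{2\ell/((2s+3)\ln K)}$. \qed

\section{Proofs for Section~\ref{sec:landscape}}\label{app:landscape}

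\subsection{Proof of Theorem~\ref{thm:hessian}}

\noindent\emph{Proof of part (i).}
Define Hermitian operators indexed by nonempty words through $O_k=H_k$ and $O_{kw}=i[H_k,O_w]$. Then $\norm{O_w}\le2^{|w|-1}$, and Eq.~\eqref{eq:qnode} gives
\begin{align}\label{eq:heis}
\tilde O_w(t)=\tilde O_w(t')+\int_{t'}^t\sum_kf_k^\star(s)\,\tilde O_{kw}(s)\,ds .
\end{align}
For $1\le j\le n$, divide $[0,T]$ into $\lceil T\rceil K^{n-j}$ equal intervals, and let $\mathcal T_j$ be the set of their left endpoints. Let $\mathcal V$ be the real span of all $\tilde O_w(t')$ with $1\le|w|\le n$ and $t'\in\mathcal T_{|w|}$. Its dimension is at most $n\lceil T\rceil K^n$.

Let $D_j$ be the supremum of the operator-norm distance from $\tilde O_w(t)$ to $\mathcal V$, over $|w|=j$ and $t\in[0,T]$. Choosing $t'\in\mathcal T_j$ in Eq.~\eqref{eq:heis} gives $D_j\le K^{-(n-j)}D_{j+1}$ for $j\le n$. Since $D_{n+1}\le2^n$, we obtain
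\[
D_1\le2^nK^{-n(n-1)/2}.
\]
By Eq.~\eqref{eq:G} and the Cauchy--Schwarz inequality, $J\phi$ lies within $D_1\sqrt{KT}\norm\phi$ of the real subspace $(\boldsymbol1-\ket\psi\bra\psi)\mathcal V\psi$. Thus $J$ is within $D_1\sqrt{KT}$ of a real-linear map of rank at most $\dim\mathcal V$. It follows that $\lambda_M\le KTD_1^2$ for $M>\dim\mathcal V$. The largest admissible $n$ is $\log_KM-\bigO(\ln\ln M)$, which gives the asymptotic form.

\medskip\noindent\emph{Proof of part (ii).}
Fix $n_0\ge4$ with $n_0^{-2}\le\kappa/2$. For each $n\ge n_0$, apply Lemma~\ref{lem:syn} with $\eta=n^{-2}$ and $r=r_n(\eta)$. Call the resulting family $G_n(Y)$, its number of layers $L_n$, and its angles $\theta_j(Y)$.

Run layer $j$ of $G_n(0)$ at constant amplitude during a slot of length $\tau_j=|\theta_j(0)|+\eta/L_n$. The amplitude is at most one in absolute value, and the whole block lasts at most $2n^{-2}$. Let $f^\star$ run the blocks $n=n_0,n_0+1,\dots$ in succession and vanish afterwards. Since $\sum_{n\ge4}2n^{-2}<1$, we have $f^\star\in\F_T$. Each block has signature $1$, so $U(t)=\boldsymbol1$ between blocks and, by continuity, at $t=T$.

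For $Z\in\Lie_n$, let $\phi_Z$ take the value $(\theta_j(Z)-\theta_j(0))/\tau_j$ in the active component of slot $j$ of block $n$, and vanish elsewhere. The map $Z\mapsto\phi_Z$ is linear, and
\[
U_H(f^\star+s\phi_Z)=G_n(sZ)[H].
\]
Let $\norm Z_1=r$. Then $\sum_j|\theta_j(Z)-\theta_j(0)|\le2\eta$, so
\[
\norm{\phi_Z}^2\le(L_n/\eta)(2\eta)^2\le L_n .
\]

The function $s\mapsto G_n(sZ)-1-sZ$ is entire and has norm at most $\eta^nr$ on the unit disc. By Cauchy's estimate, its derivative at zero has norm at most $\eta^nr$. By Duhamel's formula, the derivative of $U_H(f^\star+s\phi_Z)$ at zero is $-i\int\sum_k\phi_{Z,k}\tilde H_k\,dt$. Apply this operator to $\ket\emptyset$ and project with $\Pi_n$. Equation~\eqref{eq:tree} gives
\[
\norm{J\phi_Z}\ge(\kappa^n-\eta^n)\,r\ge\kappa^nr/2 .
\]
In particular, the functions $\phi_Z$ form a space of dimension $d_n$. The min--max principle yields
\[
\lambda_{d_n}\ge\frac{\kappa^{2n}r^2}{4L_n}\ge\exp\big(-n^2\ln K-\bigO(n^{3/2}\ln n)\big).
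\]
Given $M$, take the least $n\ge n_0$ with $K^n/(2n)\ge M$. Then $n=\log_KM+\bigO(\ln\ln M)$ and $\lambda_M\ge\lambda_{d_n}$. Together with part (i), this proves the claim. \qed

\subsection{Proof of Corollary~\ref{cor:PL}}

Let $D:\Real^M\to L^2$ be the derivative of $f(\theta)$ at $\theta^\star$. Its Hilbert--Schmidt norm gives $\norm D^2\le\alpha^2KTM$. The gradient of $\loss$ vanishes at $f^\star$, so the Hessian in $\theta$ is $2D^*\mathcal GD$. Some unit vector $\nu\in\Real^M$ has $D\nu$ orthogonal to the first $M-1$ eigenvectors of $\mathcal G$. For this vector,
\[
2\langle D\nu,\mathcal GD\nu\rangle\le2\alpha^2KTM\lambda_M .
\]

The last statement follows from the standard passage to quadratic growth \cite{KNS}. Along the gradient flow, and while the Polyak--{\L}ojasiewicz inequality holds,
\[
\frac d{dt}\loss\le-2\mu\loss,\qquad\frac d{dt}\sqrt\loss\le-\sqrt{\mu/2}\,\norm{\dot\theta}.
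\]
A trajectory starting at $\theta$ therefore has length at most $\sqrt{2\loss(f(\theta))/\mu}$. If $\theta$ is close enough to $\theta^\star$, the trajectory stays in the neighbourhood and converges to a zero of the loss, which must be $\theta^\star$. Thus $\loss(f(\theta))\ge\frac\mu2\norm{\theta-\theta^\star}^2$, and $\mu$ is at most the least eigenvalue of the Hessian. \qed

\end{document}
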